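# Rewritability into Graph Queries Yields Decidable Answering, but No General Rewriting Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ontology-mediated querying over graph databases replaces first-order rewritability by rewritability into navigational languages, such as unions of conjunctive two-way regular path queries (UC2RPQs). We determine which general guarantees of first-order rewritability survive this change. For arbitrary existential rules, even with disjunction and equality, a single algorithm decides certain answers whenever the query has a UC2RPQ rewriting that is correct on all ABoxes over the full signature. The rewriting need not be known. The same holds for nested and regular queries, but fails for linear context-free path queries and for guarded second-order logic. The rewriting itself cannot be computed, even for a syntactic class of binary rules under which all one-way conjunctive regular path queries are rewritable. Finally, under unique names, it is undecidable whether an atomic query has a UC2RPQ rewriting on consistent ABoxes, already for $\mathcal{EL}_\bot$ with one inverse-functional role.

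## 1 Introduction

Virtual knowledge graph systems compile the ontology into the query and hand the result to a database engine. For relational engines the target is first-order (FO) logic, and FO-rewritability has guided the design of ontology languages since DL-Lite [9]. Three general facts make it a good criterion. It implies decidable query answering for arbitrary existential rules [2]. One generic procedure, backward chaining, finds a rewriting whenever one exists [14, 21]. And for Horn description logics (DLs) up to Horn-$\mathcal{SHIF}$, one can decide whether a rewriting exists [5].

Graph databases offer a stronger target, since their queries follow paths of unbounded length. Löhnert et al. [16] use this to rewrite navigational conjunctive queries into UC2RPQs under a quasi-linear fragment of $\mathcal{ELHI}$. They also show that some path queries have no such rewriting, and they name richer ontology languages as a goal. Further rewritable fragments have followed [1, 10, 17], each with its own algorithm. To our knowledge, none of the three facts has been proved or refuted for navigational rewritability itself. Even the first is in doubt: Carral, Larroque and Thomazo [11] showed that answering is undecidable for rule sets that are only known to have Datalog rewritings.

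We show that the first fact survives and the other two do not. Our contributions are as follows.

- We give one algorithm that decides certain answers for every rule set and query that has a UC2RPQ rewriting over the full signature (Theorem 1). It also covers nested queries, regular queries and frontier-guarded Datalog as targets.
- We show that the promise cannot be weakened to a linear context-free path query, or to a guarded second-order sentence (Theorem 2). So a rewriting with NL data complexity is not enough.
- We exhibit a syntactic class of binary rules under which all one-way conjunctive regular path queries are rewritable, but no algorithm finds the rewritings (Theorem 3).
- We prove that UC2RPQ-rewritability on consistent ABoxes, under unique names, is undecidable for $\mathcal{EL}_\bot$ with a single constraint saying that each node has at most one parent (Theorem 4).

Several ideas come from other areas. Searching for regular invariants goes back to Pachl's work on channel systems [19], and we check invariants by Courcelle's method for Datalog containment [12]. Theorem 3 adapts an argument for lossy machines due to Mayr [18]. The closest precursors of Theorem 4 are undecidability results for separating or streaming regular tree languages [4, 6, 15]. Bojańczyk [6] treats deterministic tree-walking automata and notes that his argument fails for nondeterministic ones, which is the case that path queries require. We use padding patterns in the style of Bojańczyk and Colcombet [7], and extract a finite group from the nondeterministic walks.

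Section 2 fixes notation. Section 3 treats query answering, Section 4 the computation of rewritings, and Section 5 their existence. Section 6 concludes. All proofs are in the appendix.

## 2 Preliminaries

**Ontology language.** A *rule* is a sentence without constants of the form
$$\forall\vec x\,\Big(\beta(\vec x)\to\bigvee_{j=1}^m\exists\vec z_j\,\eta_j(\vec x,\vec z_j)\Big),\qquad m\ge0 .$$
Here $\vec x$ is non-empty, $\beta$ is a conjunction of atoms, and each $\eta_j$ is a conjunction of atoms and equalities. Predicates may have any arity. A *TBox* is a finite set of rules. This covers $\mathcal{ELHI}$ in normal form, disjointness, functionality and role chains.

If all rules have $m=1$ and no equalities, we use the *chase*. It applies each rule once to each match, with fresh *nulls* for $\vec z_1$, and yields a model that maps into every model.

**Data model.** An *ABox* is a finite non-empty relational structure. With unary and binary predicates, it is a property graph without key-value pairs. A *pointed ABox* $(\mathcal A,\vec a)$ has a distinguished tuple, which homomorphisms must preserve. We identify a query with the class of pointed ABoxes that satisfy it.

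**Query language.** A *path atom* $\pi(x,y)$ is given by a regular expression over roles $r$, inverses $r^-$ and tests $\langle A\rangle$, under the walk semantics. A *C2RPQ* is an existentially quantified conjunction of path atoms and ordinary atoms. A *UC2RPQ* is a finite union of these. A *CRPQ* uses only path atoms without inverses or tests. We do not consider data tests.

*Guarded second-order logic* (GSO) extends FO by quantification over sets of elements and sets of atoms.

**Definition 1.** A query language is *tame* if its queries can be enumerated, and can be translated effectively both into Datalog and into GSO.

The standard translations show that UC2RPQs, nested UC2RPQs, regular queries [20], monadic Datalog and frontier-guarded Datalog are tame. So is a finite union of tame languages. We use two standard facts [12, 13].

- **(F1)** A Datalog query with at most $k$ variables per rule is closed under homomorphisms. If it holds in a structure, then it holds in a finite structure of treewidth less than $k$ that maps into it.
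- **(F2)** Given $k$ and a GSO sentence, it is decidable whether the sentence has a finite model of treewidth at most $k$.

**Definition 2.** Let $\mathsf{cert}(\mathcal T,q)$ be the class of all $(\mathcal A,\vec a)$ such that $h(\vec a)$ is an answer to $q$ in $\mathcal I$, for every model $\mathcal I$ of $\mathcal T$ and every homomorphism $h:\mathcal A\to\mathcal I$. A *rewriting* of $(\mathcal T,q)$ is a query that defines exactly this class.

As in [16], ABoxes may use all predicates of $\mathcal T$ and $q$. Definition 2 does not assume unique names, and it includes inconsistent ABoxes. Section 5 uses a different convention, which we state there.

## 3 Answering Queries without Knowing the Rewriting

We cannot test whether a candidate rewriting returns only certain answers. But a local condition, which we can test, guarantees that it returns all of them.

A *trigger* in $\mathcal A$ is a rule together with a match of its body. Let $\mathcal A_j$ be the result of adding the $j$-th disjunct at that match, with fresh elements for $\vec z_j$ and with the required identifications. Let $\pi_j:\mathcal A\to\mathcal A_j$ be the canonical map.

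**Definition 3.** A query $I$ is an *invariant* of $(\mathcal T,q)$ if the following hold.

- **(I1)** $q\subseteq I$.
- **(I2)** For every $(\mathcal A,\vec a)$ and every trigger in $\mathcal A$: if $(\mathcal A_j,\pi_j\vec a)\in I$ for all $j$, then $(\mathcal A,\vec a)\in I$.

**Example 1.** Let $\mathcal T$ say that $r$ is transitive and that $\exists r^-.\top\sqsubseteq\exists r.\top$. Let $q=\exists x\,r(x,x)$. Then $\exists x\,r^+(x,x)$ is an invariant. It certifies that $\{r(a,b)\}$ does not entail $q$, although there is no finite countermodel and no FO rewriting.

Fix a tame language $\mathcal L$.

**Lemma 1.** *Let $q\in\mathcal L$. Then $\mathsf{cert}(\mathcal T,q)$ is an invariant, and it is contained in every invariant.*

**Lemma 2.** *Given $\mathcal T$ and $q,I\in\mathcal L$, it is decidable whether $I$ is an invariant of $(\mathcal T,q)$.*

The point of Lemma 2 is that a violation of (I2) can always be found in an ABox of bounded treewidth, whatever the shape of the chase.

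**Algorithm 1.** On input $\mathcal T,q,\mathcal A,\vec a$, run two searches in parallel.

1. Search for a proof that $\vec a$ is a certain answer. If one is found, return *yes*.
2. Search for an invariant $I\in\mathcal L$ with $(\mathcal A,\vec a)\notin I$. If one is found, return *no*.

**Theorem 1.** *Let $\mathcal L$ be tame, $\mathcal T$ any TBox and $q\in\mathcal L$. Every answer of Algorithm 1 is correct. If $(\mathcal T,q)$ has a rewriting in $\mathcal L$, then Algorithm 1 halts on every pointed ABox.*

For suitable $\mathcal L$, this one criterion covers FO-rewritable rule sets [2], frontier-guarded rules with Boolean conjunctive queries [3], and every ontology and query that can be rewritten into UC2RPQs. The database engine can also still do the evaluation, given a bound on the size of the data.

**Corollary 1.** *Under the hypotheses of Theorem 1, including the existence of a rewriting, one can compute from $\mathcal T$, $q$ and $n$ a query $I_n\in\mathcal L$ with the following properties. It returns all certain answers on every ABox, and only certain answers on ABoxes with at most $n$ elements. For all large enough $n$, it is a rewriting.*

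Neither half of Definition 1 can be dropped.

**Theorem 2.** *Entailment of Boolean conjunctive queries with one atom is undecidable under each of the following promises.*

*(a) There is a rewriting $\exists x\,L(x,x)$, where $L$ is a linear context-free language over roles and their inverses. This holds for TBoxes consisting of DL-Lite axioms and role chains.*

*(b) There is a rewriting in GSO.*

The queries in (a) belong to linear Datalog and have NL data complexity. Our promise concerns the given query, whereas the Datalog promise in [11] concerns all conjunctive queries.

The full signature is also needed in Theorem 1. In the construction for (b), restricting the data to one concept name leaves the problem undecidable, although the rewriting is then $\exists x\,N(x)$ or *false*.

## 4 Computing Rewritings

Corollary 1 converges to a rewriting, but does not tell us when it has arrived. This cannot be improved, even for rules that only speak about paths in graphs.

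**Definition 4.** Let $\Gamma$ be a finite set of role names. For $u,v\in\Gamma^+$, the *path rule* $v\sqsubseteq u$ says that any two nodes joined by a $v$-path are joined by a $u$-path. A set of path rules is *insertive* if it contains $c\sqsubseteq cd$ and $c\sqsubseteq dc$ for all $c,d\in\Gamma$.

**Lemma 3.** *Under an insertive set of path rules, every CRPQ over $\Gamma$ has a rewriting that is a finite union of CRPQs.*

The proof bounds the branching of the ABoxes that witness an answer, and then applies Higman's lemma. By Theorem 1, CRPQ answering is decidable for this class. However, the use of Higman's lemma is not effective.

**Theorem 3.** *No algorithm computes, from an insertive set $\mathcal T$ of path rules and a role name $r$, a rewriting of $(\mathcal T,r(x,y))$ as a UC2RPQ, or even as a GSO formula.*

## 5 Deciding Rewritability

We now turn to DLs. In this section we follow the usual convention for functional roles [5]: names are unique, and a rewriting only has to be correct on ABoxes that are consistent with the TBox.

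We use $\mathcal{EL}_\bot$ with one role $r$ and the assertion $\mathsf{func}(r^-)$, which says that each node has at most one parent. Such hierarchies are common in graph data. In them, a path query can descend into a subtree and return reliably to the parent.

**Definition 5.** A *table* is a finite set $P$ with an element $1$, an involution $p\mapsto\bar p$, and a partial product such that $1\cdot p=p\cdot1=p$ and $p\cdot\bar p=1$ for all $p$. Its *group* $G(P)$ has generators $P$ and a relation $pq=s$ whenever $p\cdot q=s$.

The TBox $\mathcal T_P$ consists of $\mathsf{func}(r^-)$ and the following axioms for $p,q\in P$. We read $A_{p\cdot q}$ as $\bot$ if $p\cdot q$ is undefined.
$$\exists r.(\mathsf{Left}\sqcap A_p)\sqcap\exists r.(\mathsf{Right}\sqcap A_q)\sqsubseteq A_{p\cdot q}$$
$$\mathsf{Left}\sqcap\mathsf{Right}\sqsubseteq\bot\qquad\exists r.\mathsf{Root}\sqsubseteq\bot\qquad\mathsf{Root}\sqcap A_1\sqsubseteq\mathsf{Goal}$$

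A *tree* is a finite ordered full binary tree with leaves labelled in $P$. We write $t\circ t'$ for the tree with subtrees $t$ and $t'$. The *value* of a tree is obtained by multiplying bottom-up, and may be undefined.

A tree $t$ yields an ABox $\mathcal A_t$ with $r$-edges from parents to children, the labels $\mathsf{Left}$, $\mathsf{Right}$ and $\mathsf{Root}$, and $A_p$ on each leaf labelled $p$. If the value of $t$ is defined, then $\mathcal A_t$ is consistent. In that case its root is a certain answer to $\mathsf{Goal}(x)$ exactly when the value is $1$.

**Lemma 4.** *If $P$ is a subset of a finite group and its operations agree with those of the group, then $(\mathcal T_P,\mathsf{Goal}(x))$ has a rewriting consisting of one path atom.*

The rewriting multiplies the leaves during a depth-first traversal. The converse direction says that every path query must do something similar.

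**Lemma 5.** *If $|P|\ge2$ and $G(P)$ has no non-trivial finite quotient, then $(\mathcal T_P,\mathsf{Goal}(x))$ has no UC2RPQ rewriting.*

**Example 2.** Let $P=\{1,a,b\}$ with $a\cdot a=b\cdot b=1$, $a\cdot b=a$ and $b\cdot a=b$. Then $G(P)$ is trivial, so there is no rewriting.

Bridson and Wilton [8, Theorem A] proved that no algorithm decides whether a finitely presented group has a non-trivial finite quotient. With the two lemmas, this gives the following.

**Theorem 4.** *Under unique names, it is undecidable whether an atomic query has a UC2RPQ rewriting on consistent ABoxes, for $\mathcal{EL}_\bot$ TBoxes with a single role $r$ and the assertion $\mathsf{func}(r^-)$.*

These TBoxes lie in Horn-$\mathcal{SHIF}$, where FO-rewritability is decidable [5].

## 6 Conclusion and Future Work

The existence of a navigational rewriting over the full signature makes query answering decidable, for rules of any shape. Unlike in the FO case, it does not come with a generic rewriting algorithm, and it cannot be recognised even in a small DL with one inverse-functional role. For such ontology languages, one has to rely on sufficient conditions like those of [1, 10, 16], or on size-dependent rewritings as in Corollary 1.

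We leave open whether Theorem 1 extends to navigational targets with nested negation, and whether it extends to all queries that happen to be definable in both Datalog and GSO.

## A Proofs for Section 3

**Proof of Lemma 1.** The class $\mathsf{cert}(\mathcal T,q)$ satisfies (I1) because $q$ is closed under homomorphisms. It satisfies (I2) because a homomorphism from $\mathcal A$ to a model of $\mathcal T$ factors through some $\mathcal A_j$.

Let $I$ be an invariant and $(\mathcal A,\vec a)\notin I$. We build a sequence $\mathcal A=\mathcal A^0\to\mathcal A^1\to\cdots$. Each step treats one trigger and, using (I2), chooses a disjunct whose result is outside $I$. In particular, no trigger with $m=0$ ever arises. We schedule the steps so that the image of every trigger is eventually treated.

Every finite set of atoms in the direct limit comes from some $\mathcal A^n$. So the limit is a model of $\mathcal T$. If $q$ held in it at the image of $\vec a$, then by (F1) it would hold in some $\mathcal A^n$, contradicting (I1). Hence $\vec a$ is not a certain answer. ∎

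**Proof of Lemma 2.** The failure of (I1) is expressible in GSO. By (F1), if it fails, it fails on an ABox of computably bounded treewidth. So (F2) decides it.

Now fix a rule. Each $\mathcal A_j$ arises from $\mathcal A$ by adding boundedly many elements and atoms and identifying some elements of the match. This is a monadic second-order transduction of incidence structures, with the match as parameters. So the failure of (I2) is effectively expressible in GSO [13]. By (F2), it remains to bound the treewidth of a counterexample.

Let $(\mathcal A,\vec a)$ with some trigger be a counterexample. Let $C$ consist of $\vec a$ and the elements of the match. Let $N_j\subseteq\mathcal A_j$ consist of $\pi_j(C)$ and the fresh elements. The remaining elements of $\mathcal A_j$ are just the elements of $\mathcal A\setminus C$. By (F1), there are pointed ABoxes $E_j\in I$ of treewidth less than $k$ with homomorphisms $h_j:E_j\to(\mathcal A_j,\pi_j\vec a)$.

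We define an ABox $\mathcal B$. Its domain is the disjoint union of $C$ and the sets $\{e\in E_j:h_j(e)\notin N_j\}$. It contains all atoms of $\mathcal A$ inside $C$. Moreover, consider each atom $R(e_1,\dots,e_l)$ of $E_j$ whose $h_j$-image is the $\pi_j$-image of some atom $R(a_1,\dots,a_l)$ of $\mathcal A$. Choose one such atom and add $R(e_1',\dots,e_l')$, where $e_i'=a_i$ if $a_i\in C$, and $e'_i=e_i$ otherwise.

The identity on $C$ and the maps $h_j$ give a homomorphism $\mathcal B\to\mathcal A$, so $(\mathcal B,\vec a)\notin I$. The trigger is present in $\mathcal B$. The ABox $E_j$ maps into $\mathcal B_j$: use $h_j$ on elements mapped into $N_j$, and the identity on the others. Atoms that came from the rule head lie inside $N_j$ and are preserved too. So $\mathcal B$ is a counterexample. Adding $C$ to all bags of decompositions of the $E_j$ shows that its treewidth is less than $k+|C|$. ∎

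**Proof of Theorem 1 and Corollary 1.** The query $q$ is a countable union of conjunctive queries. By compactness, a certain answer follows in FO from $\mathcal T$, $\mathcal A$ and finitely many of them. So the first search succeeds exactly on the certain answers.

The second search is effective by Lemma 2 and sound by Lemma 1. A rewriting is an invariant, so if one exists in $\mathcal L$, the second search succeeds on all other tuples.

Let $I_n$ be the first invariant in the enumeration of $\mathcal L$ that is exact on all ABoxes with at most $n$ elements. Algorithm 1 decides exactness on these ABoxes. Each invariant listed before the first rewriting fails on some ABox, so it is rejected for large $n$. ∎

**Proof of Theorem 2(a).** Take an instance $(u_i,v_i)_i$ of Post's correspondence problem (PCP) with non-empty words over $\{a,b\}$. For a word $w$, let $w^-$ be its reversal with all letters inverted. Consider the following linear grammar, where $c,e\in\{a,b\}$ and $c\ne e$.
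$$\begin{aligned}S&\to V\mid F\mid G\mid H & V&\to u_i^-v_i\mid u_i^-Vv_i\\ E&\to c^-c\mid c^-Ec & F&\to c^-e\mid c^-Ee\mid c^-F\mid Fc\\ G&\to c\mid Ec\mid Gc & H&\to c^-\mid c^-E\mid c^-H\end{aligned}$$
It generates every $w^-w'$ with $w\neq w'$. It generates some $w^-w$ exactly when the instance is solvable. Let $L$ be the set of sentential forms of $S$, which is again linear context-free.

The TBox has a role chain $\sigma\sqsubseteq X$ for each production $X\to\sigma$, and the axioms $\exists c.\top\sqsubseteq\exists c'^{-}.\top$ for all $c,c'\in\{a,b\}$. Let $q=\exists x\,S(x,x)$.

Let $\mathcal A'$ be the chase of $\mathcal A$ under the latter axioms alone. Each null has exactly one outgoing edge, which leads to an older node, and no edge leads from $\mathcal A$ to a null. The query is entailed iff $\mathcal A'$ has a closed walk with label in $L$.

Suppose the instance is unsolvable, and take such a walk.

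- If its label is $w^-Xw'$ for a nonterminal $X$, then the $X$-atom lies in $\mathcal A$. The two directed paths leaving it stay in $\mathcal A$.
- Otherwise it consists of two directed paths with the same endpoints and labels $w\neq w'$. While their common start is a null, both are non-empty and begin with the same edge, which we remove. We end with two paths in $\mathcal A$ with different labels.

So $\exists x\,L(x,x)$ is a rewriting.

Suppose the instance is solvable. Then every ABox with an $a$- or $b$-edge entails $q$, because $\mathcal A'$ contains paths with all labels. On other ABoxes we have $\mathcal A'=\mathcal A$. So $L\cup\{aa^-,bb^-\}$ gives a rewriting.

In both cases the promise holds, and an ABox consisting of one $a$-edge between two distinct nodes entails $q$ iff the instance is solvable. ∎

**Proof of Theorem 2(b).** Let $M$ be a machine with two stacks, each transition of which pushes or pops one symbol. It is undecidable whether $M$ reaches its final state $s_f$ from state $s_0$ and empty stacks. We use the rules
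$$\begin{aligned}N(g')\wedge N(h)&\to\exists g\,(N(g)\wedge\mathit{Step}(g,g',h)) &&(1)\\ N(g)&\to\exists x,y\;C_{s_0}(g,x,y)&&(2)\\ C_s(g,x,y)\wedge\mathit{Step}(g,g',h)&\to\exists x'\,(\mathit{Cell}_a(x',x,h)\wedge C_{s'}(g',x',y))&&(3)\\ C_s(g,x,y)\wedge\mathit{Step}(g,g',h)\wedge\mathit{Cell}_a(x,x',g)&\to C_{s'}(g',x',y)&&(4)\end{aligned}$$
Rules (3) and (4) are included for each transition from $s$ to $s'$ that pushes, respectively pops, $a$ on the first stack. The second stack is treated symmetrically. Thus $g$ is the current time, and a push announces the time $h$ of its pop.

We add $\mathit{Step}(g,g',h)\to T(g,g')$ and $T(g,g')\wedge\mathit{Step}(g',g'',h)\to T(g,g'')$. Finally, both $T(g,g)$ and $C_{s_f}(g,x,y)$ imply $\mathsf{Goal}(g)$. Let $q=\exists g\,\mathsf{Goal}(g)$.

Call $\mathcal A$ *live* if it entails $q$ without rules (1) and (2). In the chase, every $\mathit{Step}$- or $\mathit{Cell}$-atom whose first argument lies in $\mathcal A$ belongs to $\mathcal A$. Every null is the first argument of at most one such atom, whose other arguments are older. Hence rule (1) creates no new atom $T(g,g)$, and does not help a computation that starts from a $C$-atom of $\mathcal A$. A computation that starts from rule (2) is a real run of $M$.

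So if $M$ does not reach $s_f$, the live ABoxes are exactly those that entail $q$. If it does, every ABox with an $N$-atom entails $q$ too, since rule (1) builds the times of the run from last to first.

It remains to define liveness in GSO. Goal atoms, and derivability of some $T(g,g)$, are easy to express. In all other live ABoxes, $\mathit{Step}$ has no cycle. A run from a $C$-atom then follows a simple path of $\mathit{Step}$-atoms, on which the first argument identifies the step.

The formula guesses the $C$-atom, this path, and a labelling of the path by consecutive transitions ending in $s_f$. For each stack, it also guesses a set of pushes, and *links* each of them to the step at its announced time. It checks the following.

- Links go injectively to later pops of the same symbol on the same stack, and do not cross.
- No unlinked operation on that stack lies between two linked partners, and no unlinked pop follows an unlinked push.
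- Each unlinked pop of $a$ at time $g$ has exactly one guessed atom $\mathit{Cell}_a(x,x',g)$. In the order of the pops, these atoms form a chain starting at the stack pointer of the $C$-atom.

These conditions describe exactly the runs of rules (3) and (4). So the promise holds in both cases, and $\{N(c)\}$ entails $q$ iff $M$ reaches $s_f$. ∎

## B Proofs for Section 4

**Proof of Lemma 3.** Call a pointed ABox *positive* if it lies in $\mathsf{cert}(\mathcal T,q)$. This class is closed under homomorphisms and satisfies (I2). We view ABoxes as multigraphs and put
$$\mu(\mathcal B)=\sum_v\big(|\mathrm{in}(v)-1|+|\mathrm{out}(v)-1|\big).$$
An *expansion* of $q$ replaces each atom by a fresh path with a matching label. Over all expansions, $\mu$ and the number of components are bounded by some $k$.

*Claim. For every positive $\mathcal A$, some positive $\mathcal B$ with $\mu(\mathcal B)\le k$ and at most $k$ components maps into $\mathcal A$.*

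Some expansion $\mathcal B$ maps into a finite stage of the chase of $\mathcal A$. We undo the chase steps one at a time. Suppose the last step added a head path from $x$ to $y$. If this path is a single edge, replace each of its preimages by a fresh copy of the body path. This leaves $\mu$ unchanged.

Otherwise, let $K$ be a component of the subgraph of $\mathcal B$ induced by the preimages of the new nulls. It contains no answer node. Suppose $i$ edges enter $K$ and $o$ edges leave it. Delete $K$ together with these edges. Merge the tails of the entering edges into one node $x^*$, which is fresh if $i=0$. Merge the heads of the leaving edges into $y^*$ in the same way. Add a fresh body path from $x^*$ to $y^*$.

The old ABox maps into the new one extended by the rule head, so the new one is positive. It has no more components. After treating every $K$, it maps into the previous stage of the chase.

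We check that $\mu$ does not grow. Since $K$ is connected, $\sum_{v\in K}(\mathrm{in}(v)-1)\ge i-1$. If $i=0$, then $K$ has a node of in-degree $0$, because it maps into a directed path. So the in-degrees of $K$ contributed at least $|i-1|$ to $\mu$. Likewise, its out-degrees contributed at least $|o-1|$.

If $i\ge1$ and there are $l$ distinct tails, then forming $x^*$ adds at most $l-1$ through in-degrees and at most $i-l$ through out-degrees. If $i=0$, it adds $1$. So it adds at most $|i-1|$. Forming $y^*$ afterwards adds at most $|o-1|$. This proves the claim.

Call a node of $\mathcal B$ *special* if it is an answer node or its degrees are not $(1,1)$. Choose one special node in each component that has none. The number of special nodes is bounded, and so is the number of edges leaving them. Hence $\mathcal B$ arises from one of finitely many pointed multigraphs by replacing its edges with paths labelled $w_1,\dots,w_l\in\Gamma^+$.

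Fix such a shape. By insertiveness, a path labelled by a non-empty subword of $w$ entails a $w$-path with the same endpoints. So the positive tuples $(w_1,\dots,w_l)$ are closed under taking non-empty subwords in each coordinate. By Higman's lemma, the complement of this set in $(\Gamma^+)^l$ has finitely many minimal elements. The set is therefore a finite union of products of regular languages.

Each product gives a CRPQ of the fixed shape. The union of all these CRPQs is sound by closure under homomorphisms, and complete by the claim. ∎

**Proof of Theorem 3.** Let $M$ be a deterministic Turing machine with tape alphabet $\Sigma$, blank $\sqcup$ and initial state $s_0$. Its tape is infinite to the right, and it never moves off the left end. It is undecidable whether $M$ visits only finitely many cells on the blank tape.

Let $\Gamma$ consist of $\Sigma$, the pairs $(s,c)$ of a state and a symbol, and the letters $\vdash,\dashv,\triangleleft,r$. Consider the following string rewriting rules, where $e\in\Sigma$.

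- *Start:* $r\Rightarrow{\vdash}(s_0,\sqcup){\dashv}$.
- *Simulation:* $(s,c)\,e\Rightarrow c'\,(s',e)$ and $e\,(s,c)\Rightarrow(s',e)\,c'$, for the right and left moves of $M$.
- *Overflow:* $(s,c){\dashv}\Rightarrow\triangleleft\sqcup{\dashv}$, if $M$ moves right on $(s,c)$.
- *Restart:* $e\,\triangleleft\Rightarrow\triangleleft\,\sqcup$ and ${\vdash}\triangleleft\Rightarrow{\vdash}(s_0,\sqcup)$.
- *Loss:* $cd\Rightarrow c$ and $dc\Rightarrow c$, for all $c,d\in\Gamma$.

Let $\mathcal T$ contain $v\sqsubseteq u$ for each rule $u\Rightarrow v$. It is insertive.

The endpoints of a path labelled $w$ are a certain answer to $r(x,y)$ iff $r\Rightarrow^*w$. The "if" direction is an induction on the derivation. For the converse, use induction on the chase. A directed walk between old nodes traverses a new head path completely or not at all, and each traversal can be replaced by the body path.

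We show that $\{w:r\Rightarrow^*w\}$ is finite iff $M$ visits finitely many cells. If $M$ visits infinitely many, derivations without loss reach all lengths from $3$ on.

Suppose $M$ stays within $n$ cells. Every derivable word other than $r$ is a subword of some ${\vdash}\,x\,H\,y\,{\dashv}$, where $x,y\in\Sigma^*$ and $H$ is $\triangleleft$ or a pair $(s,c)$. Suppose a derivation exceeds length $n+2$. It first does so by an overflow from length $n+2$. Since the previous increase in length, no loss has occurred.

That previous increase was the start rule or an overflow. After an overflow, $\triangleleft$ must travel to $\vdash$ before another overflow is possible. In both cases the derivation passes through the initial configuration on $n$ cells and then simulates $M$ faithfully. So it never overflows, a contradiction.

From a GSO rewriting one can compute a finite automaton for the words $w$ whose paths satisfy it, and test its language for finiteness. So computing rewritings would decide whether $M$ visits finitely many cells. ∎

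## C Proofs for Section 5

**Proof of Lemma 4.** Let $K$ be the group. Take an automaton with states ${\downarrow}k$ and ${\uparrow}k$ for $k\in K$, and transitions
$${\downarrow}k\xrightarrow{r\langle\mathsf{Left}\rangle}{\downarrow}k,\qquad{\downarrow}k\xrightarrow{\langle A_p\rangle}{\uparrow}kp,\qquad{\uparrow}k\xrightarrow{\langle\mathsf{Left}\rangle r^-r\langle\mathsf{Right}\rangle}{\downarrow}k,\qquad{\uparrow}k\xrightarrow{\langle\mathsf{Right}\rangle r^-}{\uparrow}k .$$
Let $\pi$ describe its paths from ${\downarrow}1$ to ${\uparrow}1$. We claim that $(\langle\mathsf{Goal}\rangle+\langle\mathsf{Root}\rangle\pi)(x,x)$ is a rewriting.

Let $\mathcal A$ be consistent. A tree $t$ *maps to* $v$ if $\mathcal A_t$, without its label $\mathsf{Root}$, maps into $\mathcal A$ with the root sent to $v$. By consistency, every such tree has a defined value, which equals the product of its leaves in $K$. The fact $A_p(v)$ is entailed iff some tree of value $p$ maps to $v$.

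Let $a$ be labelled $\mathsf{Root}$. It has no parent, so its descendants form an unranked tree. None of them is both $\mathsf{Left}$ and $\mathsf{Right}$. For such a node $v$, consider the runs from $(v,{\downarrow}k)$ up to their first visit to $v$ in a $\uparrow$-state. By induction on length, these are exactly the depth-first traversals of trees that map to $v$, and they multiply $k$ by the leaves. No transition leaves $(a,{\uparrow}k)$. So $\pi(a,a)$ holds iff $A_1(a)$ is entailed. ∎

For Lemma 5 we abstract from path queries. A *walker* consists of a finite set $S$ of states, a binary relation on $\{0,1,2\}\times S$, and a binary relation on $S$ for each $p\in P$. On a tree, it defines a directed graph on pairs (node, state). The first relation gives the edges among each inner node ($0$) and its children ($1,2$). The others give the edges at the leaves.

A *pattern* is a tree in which some leaves are holes. Its *ports* are its root and its holes. Two patterns are *equivalent*, written $\equiv$, if they have the same reachability relation between pairs (port, state). Substitution respects $\equiv$, and there are finitely many classes of patterns with at most two holes.

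**Lemma 6.** *If $G(P)$ has no non-trivial finite quotient, then for every walker there are pairwise equivalent trees $y_p$, for $p\in P$, such that $y_p$ has value $p$.*

**Proof.** *Step 1: padding.* Call a tree *neutral* if its value is $1$. Consider the patterns obtained from a hole $\square$ by repeatedly multiplying with neutral trees on either side. They preserve values, and their classes form a finite monoid $M$.

Let $\Delta_1$ represent an idempotent $f$ in the minimal ideal of $M$. Then $fMf$ is a group. Let $m\ge2$ be a multiple of its order. Put $X[x,y]=\Delta_1[\Delta_1[x]\circ\Delta_1[y]]$ and $t_0=\Delta_1[1]$. Let $\lambda$ and $\rho$ represent the inverses of $X[\square,t_0]$ and $X[t_0,\square]$ in $fMf$. Define
$$\Delta_2[x,y]=X[\lambda[x],\rho[y]],\qquad\Delta_0=X[t_0,t_0].$$
Then $\lambda[\Delta_0]\equiv\rho[\Delta_0]\equiv t_0$. Hence
$$\Delta_2[\square,\Delta_0]\equiv\Delta_1\equiv\Delta_2[\Delta_0,\square],$$
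and attaching $\Delta_1$ at any port of $\Delta_0$, $\Delta_1$ or $\Delta_2$ gives an equivalent pattern. For neutral $n$, the patterns $\Delta_2[\square,n]$ and $\Delta_2[n,\square]$ lie in $fMf$. So their $m$-th powers are equivalent to $\Delta_1$.

*Terms* are the trees built from $\Delta_0$ and $[p]=\Delta_1[p]$ by the operation $y*y'=\Delta_2[y,y']$. This operation multiplies values, and $\Delta_0$ is its identity up to $\equiv$. We only consider terms whose value is defined.

*Step 2: moves.* For a pattern built from these pieces, attach $\Delta_1$ outside each port. The *move* from one port to another is the resulting reachability relation on $S$. Since $\Delta_1$ can be inserted at every junction, the moves of a composite pattern are obtained by chaining the moves of its parts. We compose relations from left to right and use these names.

- $\Lambda$ is the move from the junction of $\Delta_1[\Delta_1]$ to itself. It is reflexive and transitive, and every move absorbs it. It is also the move from any port of $\Delta_1$ or $\Delta_2$ to itself; for $\Delta_2$, plug $\Delta_0$ into another hole.
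- $d$ and $u$ are the downward and upward moves of $\Delta_1$.
- In $\Delta_2$, the move $a_i$ goes from the root to hole $i$, and $c_i$ goes back. The move $b$ goes from hole $1$ to hole $2$, and $b'$ goes back.
- $R(y)$ is the move from the root of a term $y$ to itself, and $Z=R(\Delta_0)$. Since $y\equiv\Delta_1[y]$, the relation $R(y)$ determines the class of $y$.
- $U(y)=c_1\cup bR(y)c_2$ is the upward move of $\Delta_2[\square,y]$.

Chaining gives $du\subseteq\Lambda$, $bc_2\subseteq c_1$ and $a_1b\subseteq a_2$. To obtain the next identities, split a path at its first and last visit to a junction and use Step 1.
$$dd=d,\quad uu=u,\quad da_i=a_i=a_id,\quad uc_i=c_i=c_iu,\quad ub=b=bd,\quad ub'=b'=b'd,$$
$$u=c_1\cup bZc_2=c_2\cup b'Zc_1,\qquad d=a_2\cup a_1Zb=a_1\cup a_2Zb',$$
$$bZb'\subseteq\Lambda,\qquad R(y)=\Lambda\cup dR(y)u .$$
Let $n$ be neutral. A loop at an outer port of $\Delta_2[\square,n]$ or $\Delta_2[n,\square]$ is also a loop of its $m$-th power, so it lies in $\Lambda$. Therefore
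$$a_iR(n)c_i\subseteq\Lambda,\qquad U(n)^m=u.\tag{5}$$

*Step 3: tours.* We first show that $u=c_1\cup c_2$. Read $Z$ as $R(\Delta_0*\Delta_0)$. This gives $dZbZu\subseteq Z$. By considering the last loop made inside a hole, it also gives $Z\subseteq\Lambda\cup dZc_1\cup dZc_2$. Hence $bZc_2\subseteq c_1\cup c_2\cup bZc_1c_2$, and
$$u=uu\subseteq c_1\cup c_2\cup b'Zc_1\,bZc_1c_2 .$$
The last term is contained in $b'(dZbZu)c_1c_2\subseteq b'Zc_1c_2\subseteq uc_2=c_2$. Reversing all edges of the walker preserves $\equiv$, so also $d=a_1\cup a_2$.

The powers of $a_1,a_2,c_2,c_1$ are decreasing. Let $\alpha,\alpha',\gamma,\gamma'$ be their respective limits. Expanding high powers of $d$ and $u$ gives $d=\alpha\cup\alpha'$ and $u=\gamma\cup\gamma'$.

Let $y$ have value $p$. The terms $y*[\bar p]$ and $[\bar p]*y$ are neutral. So (5) gives $a_ia_iR(y)c_ic_i\subseteq\Lambda$, and thus
$$\alpha R(y)\gamma'\subseteq\Lambda,\qquad\alpha'R(y)\gamma\subseteq\Lambda.\tag{6}$$
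Put $L(y)=\alpha R(y)\gamma$ and $L'(y)=\alpha'R(y)\gamma'$. We think of their elements as *tours* of $y$, from left to right and from right to left. By (6), and since $\alpha=\alpha a_1\alpha$ and $\gamma=\gamma c_2\gamma$,
$$R(y)=\Lambda\cup L(y)\cup L'(y),\qquad L(y)\,b\,L(y')\subseteq L(y*y').\tag{7}$$

*Step 4: sweeping states.* Let $L_0=L(\Delta_0)$, and define
$$W=\{t\in S:(t,t)\in bL_0\},\qquad\iota=u\cap W^2,\qquad\kappa(y)=bL(y)\cap W^2 .$$
We have $bL_0\subseteq u$ and $bL_0=bL_0\gamma$. So each $t\in W$ satisfies $(t,t)\in\gamma$, and $\iota$ is a preorder. Writing $b=b(\alpha\cup\alpha')$ and using (6), we get
$$U(y)\gamma\subseteq c_1\cup bL(y).$$
This has two consequences.

**(A)** *If $(t,t)\in u$, then $t\in W$ or $(t,t)\in c_1$.* The pair lies in $\gamma'\subseteq c_1$ or in $\gamma=U(\Delta_0)\gamma$.

**(B)** *$\kappa(y)=U(y)\cap W^2$.* The inclusion from left to right is clear. For the converse, it remains to treat a pair in $c_1\cap W^2$. It lies in $bL_0c_1\gamma=b\alpha(a_1L_0c_1)\gamma\subseteq b\alpha\Lambda\gamma\subseteq bL(y)$.

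In particular, $\kappa(\Delta_0)=\iota$, and $\kappa(y)$ belongs to the finite monoid $\mathbb M$ of relations $Y\subseteq W^2$ with $\iota Y\iota=Y$. Next we show
$$\Lambda\cup L(y)=\Lambda\cup L_0\,\kappa(y)\,\gamma.\tag{8}$$
The inclusion from right to left follows from (7). Conversely, $\alpha$ and $\gamma$ are idempotent relations on a finite set. So a pair in $L(y)$ factors through some $(s,t)\in R(y)$ with $(s,s)\in\alpha$ and $(t,t)\in\gamma$. If $(s,s)\in a_2$ or $(t,t)\in c_1$, the pair lies in $\Lambda$ by (6).

Otherwise $t\in W$ by (A). Also,
$$\alpha=\alpha d\subseteq a_2\cup\alpha Z(\gamma\cup\gamma')b\subseteq a_2\cup L_0b,$$
because $\alpha Z\gamma'b\subseteq a_1\Lambda b\subseteq a_2$. So there is a state $t_0$ with $(s,t_0)\in L_0$ and $(t_0,s)\in b$. Then $t_0\in W$ and $(t_0,t)\in\kappa(y)$, which proves (8).

*Step 5: each $\kappa(y)$ is invertible.* Let $y$ have value $p$. Put $y'=[\bar p]$, $n=y*y'$ and $U=U(n)$. Recall that $c_1\subseteq U=uUu$ and $U^m=u$.

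First, suppose a closed $U$-walk through $t$ has length divisible by $m$ and contains a step $(x,x')\in c_1$. We claim that $(t,t)\in c_1$. Indeed, $(x',x')\in U^{m-1}u=U^{m-1}$, so loops at $x'$ realise every length modulo $m$. Padding with these loops shows that $(t,x')$, $(x',x)$ and $(x',t)$ lie in $u$. So $(t,t)\in uuc_1u=c_1$.

Now let $t\in W$ with $(t,t)\notin c_1$, and take a closed $U$-walk of length $m$ through $t$. By the claim, no step lies in $c_1$. No state on the walk has a $c_1$-loop either, since we could insert $m$ copies of it. By (A) and (B), all steps lie in $\kappa(n)\setminus c_1$. If instead $(t,t)\in c_1$, then $(t,t)$ lies in $\kappa(n)$, $\kappa(y)$ and $\kappa(y')$ by (B). In either case $(t,t)\in\kappa(n)^m$. Hence $\kappa(n)^m=\iota$.

This yields a cancellation property:
$$R(n)\gamma\cap W^2\subseteq\iota.\tag{9}$$
To see this, let $Y$ be the left side. Then $\kappa(n)Y\subseteq\kappa(n)$, because $bL(n)R(n)\gamma\subseteq b\alpha R(n)R(n)\gamma=bL(n)$. Now multiply on the left by $\kappa(n)^{m-1}$.

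We next prove
$$\kappa(n)\subseteq\kappa(y)\kappa(y')\cup c_1.\tag{10}$$
Let $(t,t')\in\kappa(n)$. It is witnessed by $b\alpha$, then a path from the root of $\Delta_2$ back to the root, then $\gamma$. The path consists of moves of $\Delta_2$, tours of $y$ at hole $1$, and tours of $y'$ at hole $2$. Choose a witness with the fewest tours. Then no tour lies in $\Lambda$, and consecutive tours are at different holes.

No tour lies in $L'(y)$. Otherwise, use $\alpha=\alpha a_1\alpha$ and $\gamma'=\gamma'c_1\gamma'$. The part from the initial $\alpha$ to the end of that tour lies in $\alpha a_1\,\alpha R(n)\gamma'\subseteq\alpha a_1$, so it can be replaced by a part without tours.

Similarly, no tour lies in $L'(y')$. The part from the start of that tour to the end would lie in $\alpha'R(n)\gamma\,c_2\gamma\subseteq c_2\gamma$.

By (8), each tour therefore lies in $L_0\kappa(y)\gamma$ or $L_0\kappa(y')\gamma$. There are three cases.

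- *There is no tour.* Then $(t,t')\in b\alpha\Lambda\gamma\subseteq b\Lambda c_2\subseteq c_1$.
- *The only tour is at hole 1.* Then $(t,t')\in bL_0\,\kappa(y)\,c_1$. By (B), it lies in $\kappa(y)\kappa(y')$.
- *There is a tour at hole 2.* The first one passes through some $(t_1,t_2)\in\kappa(y')$.

  The part before $t_1$ lies in $bL(y)bL_0$ or in $b\alpha a_2L_0$. The first is contained in $bL(y)$ by (7). So is the second, since $a_2L_0=(a_2L_0c_2)\gamma\subseteq\Lambda\gamma$. Thus $(t,t_1)\in\kappa(y)$.

  The part after $t_2$ lies in $\gamma$, or it begins with $\gamma b'L(y)$. In the latter case, use $(t_2,t_2)\in bL_0$, the inclusion $bL_0\gamma b'\subseteq bZb'\subseteq\Lambda$, and $L(y)=a_1L(y)$. They allow us to start this part at the root of $n$. Either way $(t_2,t')\in R(n)\gamma$, so $(t_2,t')\in\iota$ by (9). Thus $(t,t')\in\kappa(y)\kappa(y')$.

This proves (10). The closed walks above now show that $(t,t)\in(\kappa(y)\kappa(y'))^m$ for every $t\in W$. By (7), $\kappa(y)\kappa(y')\subseteq\kappa(n)$. So $(\kappa(y)\kappa(y'))^m=\iota$, and $\kappa(y)$ is a unit of the finite monoid $\mathbb M$.

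*Step 6: the group.* Comparable units of $\mathbb M$ are equal: if $g\subseteq h$ and $k=g^{-1}h$, then $\iota\subseteq k\subseteq k^2\subseteq\cdots$, and some power of $k$ is $\iota$. By (7), we therefore have $\kappa(y*y')=\kappa(y)\kappa(y')$ whenever $y*y'$ has a defined value.

The mirror image of Steps 4 and 5 gives units $\kappa'(y)$ that determine $\Lambda\cup L'(y)$ and satisfy $\kappa'(y*y')=\kappa'(y')\kappa'(y)$. So $\chi(y)=(\kappa(y),\kappa'(y)^{-1})$ is a multiplicative map into a finite group. By (7) and (8), $\chi(y)$ determines $R(y)$.

The images of the neutral terms form a subgroup $N$. The terms $[p]*[\bar p]$ and $([p]*n)*[\bar p]$ are neutral for neutral $n$, so each $\chi([p])$ normalises $N$. If $p\cdot q=s$, then $([p]*[q])*[\bar s]$ is neutral, so $\chi([p])\chi([q])N=\chi([s])N$.

Hence $p\mapsto\chi([p])N$ defines a homomorphism from $G(P)$ to a finite group. By assumption it is trivial. Choose a neutral term $n_p$ with $\chi(n_p)=\chi([p])^{-1}$, and put $y_p=[p]*n_p$. Then $y_p$ has value $p$ and $\chi(y_p)=1$. So all $y_p$ are equivalent. ∎

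**Proof of Lemma 5.** Suppose a UC2RPQ with at most $k$ variables per disjunct is a rewriting. Regard all its atoms as path atoms, and take the disjoint union of $\varepsilon$-free automata for them. This is a walker. The transitions for $r$, $r^-$, $\langle\mathsf{Left}\rangle$ and $\langle\mathsf{Right}\rangle$ give its relation at inner nodes, and those for $\langle A_p\rangle$ give its relations at leaves. Other tests succeed at most at the root of the whole tree.

Take the trees $y_p$ from Lemma 6, and let $t$ be a product of $k+1$ copies of $y_1$. It has value $1$, so some disjunct has a match at the root of $\mathcal A_t$. One of the copies contains no image of a variable. Replace that copy by $y_p$ for some $p\ne1$.

Since $y_p\equiv y_1$, the match survives. But the new tree has value $p$. So its ABox is consistent and its root is not a certain answer, a contradiction. ∎

**Proof of Theorem 4.** Let $G$ be a finitely presented group whose relators are reduced words. Let $Y$ be the subset of the free group consisting of $1$, the generators, all prefixes of relators, and their inverses.

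Call a table $P$ *compatible* if $|P|\ge2$ and some surjection $\theta:Y\to P$ satisfies the following conditions.

- It preserves $1$ and inverses, and sends each relator to $1$.
- We have $\theta(y)\cdot\theta(y')=\theta(yy')$ whenever $y,y',yy'\in Y$.

Up to isomorphism there are finitely many compatible tables, and they can be listed. For each of them, induction on prefixes shows that $\theta$ induces a surjective homomorphism $G\to G(P)$.

If $G$ has no non-trivial finite quotient, then neither has any such $G(P)$. By Lemma 5, no compatible table yields a rewritable query.

If $G$ has a non-trivial finite quotient $K$, let $P$ be the image of $Y$ in $K$, with the products of $K$ that stay inside $P$. This table is compatible, and it yields a rewritable query by Lemma 4.

An algorithm for UC2RPQ-rewritability would thus decide whether $G$ has a non-trivial finite quotient, contradicting [8, Theorem A]. ∎
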